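# One Sampled Subgraph Suffices: Generalization Guarantee for Graph Convolutional Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph topology sampling trains a graph convolutional network (GCN) on a small part of its graph. The generalization guarantee of Li et al. (2022) for this practice covers three layers and, on a regular graph, keeps almost all nodes. We prove that every $N$-node graph of minimum degree $d$ has a reweighted subgraph on $O((N/d)\,\epsilon^{-6}\log^3N)$ nodes that reproduces all GCNs on that graph at once. The error is $\epsilon$ times the norm of the features times the product of the spectral norms of the weights. It has no other dependence on depth, width, biases or activations. Weights trained on the subgraph therefore compete with the best GCN on the original graph. The order $N/d$ is necessary on every regular graph, and sampling by degree cannot attain it. If the sampled nodes may be joined by a signed effective adjacency matrix, then $\tilde O(r\epsilon^{-6})$ nodes give error about $|\lambda_{r+1}|+\epsilon$ at all depths, where $\lambda_{r+1}$ is the $(r+1)$-st largest normalized adjacency eigenvalue in magnitude. On every graph, $r$ nodes cannot do better than $|\lambda_{r+1}|$.

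## 1. Introduction

A graph convolutional network (Kipf & Welling, 2017) alternates aggregation over neighbors with a learned map applied at each node. Its hidden layers are expensive to store and update on large graphs. A common remedy is to compute them on a sample of the nodes, as in GraphSAGE (Hamilton et al., 2017), FastGCN (Chen et al., 2018) and GraphSAINT (Zeng et al., 2020).

Li et al. (2022) began the generalization theory of such methods. They analyze a three-layer GCN trained with degree-based node sampling and compare it with target functions defined by an effective adjacency matrix. On a regular graph, when that matrix is the original one, their sampling condition retains a $1-\mathrm{poly}(\epsilon)$ fraction of the nodes. They list active sampling strategies and deep GCNs among their open directions. This leaves the following question.

<p align="center"><i>How few nodes can be kept, and which ones, if training a GCN of any depth on them is to generalize on the whole graph?</i></p>

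There are two obstacles. The weights are chosen after the subgraph, so the guarantee must hold for all weights simultaneously. Also, the subgraph is reused from layer to layer, so its errors can accumulate.

**Our contributions:** We determine the number of nodes, up to factors polynomial in $\log N$ and $1/\epsilon$, for subgraphs of every regular graph. We also give matching spectral bounds for effective adjacency matrices of every graph.

*First*, we give a polynomial-time sampler that sees only the graph. Its output approximates every GCN on every feature matrix. To our knowledge, this is the first node sampling guarantee that is uniform over weights and has a budget independent of depth and width.

*Second*, we show that a near-minimizer of the sampled training loss is near-optimal on the original graph. Neither the number of sampled nodes nor the number of labels depends on depth or width, except through the product of the weight norms.

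*Third*, we prove lower bounds. They show that degrees do not identify the nodes that deep networks need, and that going below the subgraph budget requires connections that are not edges of the graph.

Unlike Li et al. (2022), we do not prove convergence of a particular optimizer. Our guarantee holds for any optimizer, in terms of its optimization error on the small problem.

### 1.1 Related Works

**Analyses of sampled GCNs.** Sato et al. (2022) approximate a fixed network by neighbor sampling, at a cost exponential in depth. Ruiz et al. (2020) and Alimohammadi et al. (2023) compare small and large graphs that share a graph limit. Niu et al. (2025) show that sampling changes the tangent kernel. Joly & Keriven (2024) bound the loss from training on a coarsened graph, under an assumption on the activation that they verify only for the identity.

**Spectral sparsification.** Sampling edges by effective resistance preserves the Laplacian (Spielman & Srivastava, 2011). The method extends to multi-step walks (Jindal et al., 2017) and has been applied to graph networks (Krishnagopal, 2026). These sparsifiers keep all $N$ nodes. Sampling positive semidefinite summands by operator-norm scores is also standard, and Basu et al. (2025) show that high rank of the summands alone does not yield a sublinear sparsifier. Lemma B.2 shows that the summands given by graph neighborhoods do. Our score measures the failure of the approximation of resistance by $1/d_u+1/d_v$ studied by von Luxburg et al. (2014).

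**Proof techniques.** Lemma B.1 is a variant of the nonlinear subspace embedding of Gajjar et al. (2024), proved by the chaining method of Rudelson & Vershynin (2008). By itself it gives an error linear in depth. The main new step is Lemma B.3, which removes that growth. Its comparison of signals through a coupling is in the spirit of Kruzhkov (1970) and García Trillos & Slepčev (2016). The loss of energy under aggregation is familiar from over-smoothing (Oono & Suzuki, 2020), but we assume no spectral gap.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbol $\preceq$ is the semidefinite order, and $\Gamma^+$ is a pseudo-inverse. Square roots of vectors are entrywise. The letter $c$ denotes an absolute constant that may change between uses, and $\tilde O$ hides logarithmic factors.

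If $M$ is a nonnegative matrix with positive row sums $\mu$ and positive column sums $\nu$, its normalization is
$$\mathcal N(M)=\mathrm{diag}(\mu)^{-1/2}\,M\,\mathrm{diag}(\nu)^{-1/2}.$$
It has norm $1$ and maps $\sqrt\nu$ to $\sqrt\mu$. Its transpose maps $\sqrt\mu$ to $\sqrt\nu$.

## 2. Training GCNs on a Sampled Subgraph: Formulation and Main Components

**GCN setup.** The graph is undirected, with node set $\mathcal V$ of size $N\ge3$. Its adjacency matrix $\tilde A\in\{0,1\}^{N\times N}$ includes all self-loops. The degree vector is $\mathbf d=(d_v)$, and $A=\mathcal N(\tilde A)$. The feature matrix $X$ has one row per node.

**Learner network.** A network $\theta$ of depth $L$ consists of weight matrices $W_1,\dots,W_L$ of any compatible sizes and activations $\Phi_1,\dots,\Phi_{L-1}$. Each $\Phi_l$ assigns an arbitrary $1$-Lipschitz function $\varphi:\mathbb R\to\mathbb R$ to each channel. Biases are absorbed into these functions. On nodes with positive masses $\mu$, a function acts by
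$$\varphi^\mu(z)_j=\sqrt{\mu_j}\,\varphi\big(z_j/\sqrt{\mu_j}\big),$$
and $\Phi_l^\mu$ applies this to each column. Given aggregation matrices $B_1,\dots,B_L$ and a mass vector $\mu^l$ for each layer, the network computes
$$Z_1=B_1XW_1,\qquad Z_{l+1}=B_{l+1}\,\Phi_l^{\mu^l}(Z_l)\,W_{l+1},\tag{1}$$
and outputs $Z_L$.

The full GCN $F_A(X;\theta)$ has $B_l=A$ and $\mu^l=\mathbf d$. For ReLU the masses cancel, and this is exactly the network of Kipf & Welling (2017). In general, dividing row $v$ by $\sqrt{d_v}$ gives the mean-aggregation GCN with arbitrary biases and activations. The natural scale of the output is $\Lambda(\theta)\|X\|_F$, where
$$\Lambda(\theta)=\prod_{l=1}^L\|W_l\|.$$

**Risk.** The labels $y_v$ are arbitrary and may depend on the whole graph. The loss $\ell(\cdot,y)$ is nonnegative and $1$-Lipschitz on $\mathbb R^K$. For predictions $F\in\mathbb R^{N\times K}$ with rows $F_v$, set
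$$\mathcal R(F)=\frac1N\sum_{v\in\mathcal V}\ell(F_v,y_v),\qquad \mathcal R_\Omega(F)=\frac1{|\Omega|}\sum_{v\in\Omega}\ell(F_v,y_v).$$
The labeled nodes $\Omega$ are drawn uniformly with replacement, independently of the sampler.

**Node budget.** Our subgraph bounds are stated in terms of
$$\Delta=\sum_{j\in\mathcal V}\ \max_{v:\ \tilde A_{jv}=1}\frac1{d_v},\qquad 1\le\Delta\le \frac N{\min_v d_v}.$$
Suppose that every node draws one uniformly random neighbor. However these draws are coupled, the expected number of distinct nodes drawn is at least $\Delta$. Thus $\Delta$ is at most the cost of one layer of neighbor sampling with fan-out one. The same maxima arise in the sampler of Balın & Çatalyürek (2023).

## 3. Main Algorithmic and Theoretical Results

### 3.1 Informal Key Theoretical Findings

**1. One subgraph serves every architecture.** All hidden layers can be placed on $\tilde O(\Delta\epsilon^{-6})$ nodes, chosen before the features, labels or architecture are known.

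**2. Every graph has few bottleneck nodes.** Deep networks are sensitive to rare nodes that connect distant regions. An excess resistance score detects them, and these scores always sum to at most $\Delta$.

**3. Sampling error stops accumulating.** Each aggregation dissipates part of the squared norm of the embeddings. After a bounded number of layers, further sampling error can be charged to this dissipation, whose total is bounded.

### 3.2 Graph Topology Sampling Strategy

We sample rows of a general nonnegative matrix $M$ with positive row sums $\mu$ and column sums $\nu$. Let $B=\mathcal N(M)$, with rows $b_j^\top$, and define
$$G=B^\top B,\qquad \Gamma=I-G,\qquad \Gamma_j=\mathrm{diag}_v(M_{jv}/\nu_v)-b_jb_j^\top .$$
Then $\sum_j\Gamma_j=\Gamma$. With $\xi_v=x_v/\sqrt{\nu_v}$,
$$x^\top\Gamma_jx=\min_{a\in\mathbb R}\sum_vM_{jv}(\xi_v-a)^2=\sum_{u<v}\frac{M_{ju}M_{jv}}{\mu_j}(\xi_u-\xi_v)^2.\tag{2}$$
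So $\Gamma_j$ measures variation over the neighborhood of $j$, and $\Gamma$ is the normalized Laplacian of the two-step walk.

**Scores.** Row $j$ has score $q_j(M)=\alpha_j+\beta_j$, where
$$\alpha_j=\max_v\frac{M_{jv}}{\nu_v},\qquad \beta_j=\mathrm{tr}(\Gamma_jG\Gamma^+).$$
Put $\Delta(M)=\sum_j\alpha_j$, so that $\Delta(\tilde A)=\Delta$.

For $M=\tilde A$ the first term uses only degrees. To interpret the second, let $\mathrm{Res}(u,v)$ be effective resistance in the two-step graph. Since $\beta_j=\mathrm{tr}(\Gamma_j\Gamma^+)-\mathrm{tr}\,\Gamma_j$, equation (2) gives
$$\beta_j=\sum_{u<v}\frac{M_{ju}M_{jv}}{\mu_j}\Big(\mathrm{Res}(u,v)-\frac1{\nu_u}-\frac1{\nu_v}\Big).$$
A node is therefore important when its neighbors are more poorly connected to each other than their degrees suggest.

**The routine $\mathrm{Sample}(M,q)$.** Fix $0<\delta\le\delta_0$ and $\kappa=c_0\delta^{-2}\log^3N$, where $\delta_0$ is a small and $c_0$ a large absolute constant. Keep each row $j$ independently with probability $p_j=\min\{1,\kappa q_j\}$. Let $S$ be the set of kept rows, and let $w_j=\mathbf 1[j\in S]/p_j$. Return $S$, $w$ and the matrix
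$$M'_{jv}=\frac{w_jM_{jv}}{\rho_v}\quad(j\in S),\qquad\text{where }\ \rho_v=\frac1{\nu_v}\sum_jw_jM_{jv}.\tag{3}$$
The routine fails if some $\rho_v$ is zero. Division by $\rho_v$ preserves the column sums *exactly*, which the depth-independent bound uses.

### 3.3 The Algorithmic Framework of Training GCNs

The routine is applied twice, once for the odd layers and once for the even layers.

> **Algorithm 1. Training on one sampled subgraph**
>
> 1. $(S_1,w^{(1)},M_1)\leftarrow\mathrm{Sample}\big(\tilde A,\ q(\tilde A)\big)$.
> 2. $(S_2,w^{(2)},M_2)\leftarrow\mathrm{Sample}\big(M_1^\top,\ q(M_1^\top)+q(\tilde A)\big)$.
> 3. Let $\mu^{(i)}$ be the row sums of $M_i$. Set $C=\mathcal N(M_1)$, $A^*=\mathcal N(M_2)$, and
> $$(O_i)_{uv}=\sqrt{\frac{d_u}{\mu^{(i)}_v}}\cdot\frac{\tilde A_{uv}w^{(i)}_v}{\sum_{v'}\tilde A_{uv'}w^{(i)}_{v'}}\qquad(u\in\mathcal V,\ v\in S_i).$$
> 4. For $L\ge2$, let $F^*(X;\theta)$ be the network (1) with aggregation matrices $C,\ A^*,\ A^{*\top},\ A^*,\dots$ in layers $1,\dots,L-1$. Layer $L$ uses $O_1$ if $L$ is even and $O_2$ if $L$ is odd. Odd hidden layers have masses $\mu^{(1)}$, and even ones have masses $\mu^{(2)}$.
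> 5. Minimize $\mathcal R_\Omega(F^*(X;\theta))$ with any optimizer, and return $\hat\theta$.

Every matrix in $F^*$ is a submatrix of $A$ with rescaled rows and columns. Messages therefore travel only along edges of the original graph. The product $CX$ is computed once. After that, training touches only $S_1$, $S_2$ and the labeled nodes.

### 3.4 Generalization Guarantee

**Theorem 3.1 (one subgraph for all networks).** *For every graph and every $0<\delta\le\delta_0$, the following holds with probability at least $0.99$. Algorithm 1 keeps*
$$|S_1|+|S_2|\le c\,\Delta\,\delta^{-2}\log^3N$$
*nodes. Simultaneously for all feature matrices $X$ and all networks $\theta$ of any depth $L\ge2$ and any widths,*
$$\|F_A(X;\theta)-F^*(X;\theta)\|_F\le c\,\min\{L\delta,\ \delta^{1/3}\}\;\Lambda(\theta)\,\|X\|_F .$$

Relative error $\epsilon$ thus needs $O(\Delta\epsilon^{-6}\log^3N)$ nodes for all depths together, or $O(\Delta L^2\epsilon^{-2}\log^3N)$ nodes for depths up to $L$. If the minimum degree is $\Omega(N)$, polylogarithmically many nodes suffice for fixed $\epsilon$, however poorly connected the graph is.

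**Theorem 3.2 (generalization).** *Let the rows of $X$ have unit norm. Let $\Theta$ be any family of networks of depths at least $2$ with $\Lambda(\theta)\le\Lambda$ and $\|F_A(0;\theta)\|_F\le\Lambda\sqrt N$. Put $\mathrm{OPT}_A=\inf_{\theta\in\Theta}\mathcal R(F_A(X;\theta))$. For $0<\epsilon\le\Lambda$, run Algorithm 1 with $\delta$ a small constant multiple of $(\epsilon/\Lambda)^3$, and suppose that*
$$|\Omega|\ge c\,K\Delta\Lambda^2\epsilon^{-2}.$$
*If $\hat\theta$ minimizes the sampled training loss over $\Theta$ to within $\epsilon_{\rm opt}$, then with probability at least $0.99$ over the sampler,*
$$\mathbb E_\Omega\,\mathcal R\big(F_A(X;\hat\theta)\big)\le \mathrm{OPT}_A+\epsilon_{\rm opt}+\epsilon .$$

The condition on $F_A(0;\theta)$ is automatic when the activations vanish at zero. Both the predictor and the benchmark use the original matrix $A$, so no assumption is needed on how well an effective matrix fits the data. The family $\Theta$ may mix depths and widths, so the theorem also covers architecture search on the subgraph.

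### 3.5 Effective Adjacency Matrices with Fewer Nodes

The budget can be much smaller if the sampled nodes may be joined by an arbitrary symmetric matrix. Order the eigenvalues of $A$ as $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

**Theorem 3.3 (spectral budget).** *Let $r<N$ satisfy $\tau=|\lambda_{r+1}|\le1/2$, and let $\Pi$ project onto the first $r$ eigenvectors. For $0<\epsilon<1$, a polynomial-time sampler returns, with probability at least $0.99$, a set $S$ of $O(r\epsilon^{-6}\log^5(N/\epsilon))$ nodes, masses on $S$, and a matrix $U\in\mathbb R^{|S|\times N}$ with $U^\top U=\Pi$, such that the following holds. With $A^\circ=UAU^\top$, for all $X$ and all networks $\theta$,*
$$\|F_A(X;\theta)-U^\top F_{A^\circ}(UX;\theta)\|_F\le\Big(\frac{\tau}{\sqrt{1-\tau^2}}+\epsilon\Big)\Lambda(\theta)\|X\|_F .$$

Here $F_{A^\circ}$ is the network (1) with $A^\circ$ and the returned masses in every layer. The theorem applies whenever $A$ is close in spectral norm to a matrix of rank $r$, as in block models with $r$ blocks and large degrees. It also applies to bounded-degree graphs with few large eigenvalues.

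## 4. Lower Bounds

**Theorem 4.1.**

*(a) Take any $d$-regular graph and any depth. Suppose that the last aggregation uses only edges incident to $s$ sampled source nodes. Then relative error $\epsilon$ for all networks requires $s\ge(1-\epsilon^2)N/d=(1-\epsilon^2)\Delta$.*

*(b) For every $L\ge3$ and even $k\ge2$, there is a regular graph with $N=2kL$ and $\Delta=2$ with the following property. Place the hidden layers on a random node set that contains each node with probability $s/N$, and reweight the edges in any way. With probability at least $1-s/L$, some depth-$L$ ReLU network has relative error at least $1/7$.*

*(c) On every graph, a model whose output columns lie in a fixed $s$-dimensional subspace, $s<N$, has relative error at least $|\lambda_{s+1}|$ for some input and some network of depth one.*

Part (a) matches Theorem 3.1 up to factors polynomial in $\log N$ and $1/\epsilon$.

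Part (b) applies to a subgraph drawn with the probabilities of Li et al. (2022) or of FastGCN, because both are uniform on regular graphs. With $k=2$, success with probability $1/2$ requires $s\ge N/8$. Algorithm 1 needs $O(\log^3N)$ nodes on the same graph.

Part (c) shows that, as a guarantee over all depths, the error in Theorem 3.3 is nearly the best possible with $r$ nodes.

## 5. Conclusion

A single subgraph on $\tilde O(\Delta\epsilon^{-6})$ nodes can replace the graph in the training of GCNs of every depth and width. It is found by adding an excess resistance term to degree-based probabilities and preserving degrees exactly at each sampling step.

The guarantee is relative to $\Lambda(\theta)$, which can itself grow with depth unless the weights are controlled. The exponent $6$ is probably not optimal, and the sampler reads the whole graph once. Sharpening that exponent, estimating the scores locally, and treating residual connections remain open.

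## References

- Alimohammadi, Y., Ruiz, L., and Saberi, A. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953, 2023.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- Balın, M. F. and Çatalyürek, Ü. V. Layer-neighbor sampling: defusing neighborhood explosion in GNNs. *NeurIPS*, 2023.
- Basu, A., Kothari, P. K., Liu, Y. P., and Meka, R. Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169, 2025.
- Chen, J., Ma, T., and Xiao, C. FastGCN: fast learning with graph convolutional networks via importance sampling. *ICLR*, 2018.
- Gajjar, A., Tai, W. M., Xu, X., Hegde, C., Li, Y., and Musco, C. Agnostic active learning of single index models with linear sample complexity. *COLT*, 2024.
- García Trillos, N. and Slepčev, D. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.*, 2016.
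- Hamilton, W., Ying, R., and Leskovec, J. Inductive representation learning on large graphs. *NeurIPS*, 2017.
- Jindal, G., Kolev, P., Peng, R., and Sawlani, S. Density independent algorithms for sparsifying $k$-step random walks. arXiv:1702.06110, 2017.
- Joly, A. and Keriven, N. Graph coarsening with message-passing guarantees. *NeurIPS*, 2024.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Kolmogorov, A. N. and Tikhomirov, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- Krishnagopal, S. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- Kruzhkov, S. N. First order quasilinear equations in several independent variables. *Mat. Sbornik*, 1970.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
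- Li, H., Wang, M., Liu, S., Chen, P.-Y., and Xiong, J. Generalization guarantee of training graph convolutional networks with graph topology sampling. *ICML*, 2022.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- Niu, Z., Anitescu, M., and Chen, J. Neighborhood sampling does not learn the same graph neural network. arXiv:2509.22868, 2025.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- Ruiz, L., Chamon, L., and Ribeiro, A. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- Sato, R., Yamada, M., and Kashima, H. Constant time graph neural networks. *ACM TKDD*, 2022.
- Spielman, D. A. and Srivastava, N. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
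- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- von Luxburg, U., Radl, A., and Hein, M. Hitting and commute times in large random neighborhood graphs. *JMLR*, 2014.
- Zeng, H., Zhou, H., Srivastava, A., Kannan, R., and Prasanna, V. GraphSAINT: graph sampling based inductive learning method. *ICLR*, 2020.

## A. Preliminaries

We use symmetrization and the following published results. The $\varepsilon$'s are independent random signs, and $\mathsf N$ denotes a covering number.

- **Matrix Bernstein** (Tropp, 2012). Let $Y_j$ be independent centered symmetric $n\times n$ matrices with $\|Y_j\|\le b$ and $\|\sum_j\mathbb EY_j^2\|\le b$. Then $\Pr(\|\sum_jY_j\|>\delta)\le2ne^{-\delta^2/(3b)}$ for $0<\delta\le1$.
- **Dudley's inequality** (Ledoux & Talagrand, 1991). If $0\in\mathcal T\subset\mathbb R^n$, then $\mathbb E\sup_{t\in\mathcal T}|\sum_j\varepsilon_jt_j|\le c\int_0^\infty\sqrt{\log\mathsf N(\mathcal T,\|\cdot\|,h)}\,dh$.
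- **Dual Sudakov** (same source). For a seminorm $|\cdot|$, the Euclidean unit ball $\mathbb B$ and a standard Gaussian vector $g$, we have $\sqrt{\log\mathsf N(\mathbb B,|\cdot|,h)}\le c\,\mathbb E|g|/h$.
- **Lipschitz entropy** (Kolmogorov & Tikhomirov, 1959). Let $\mathrm{Lip}_0$ be the $1$-Lipschitz functions vanishing at $0$. For $h\le a$, it splits into at most $e^{ca/h}$ classes of uniform diameter at most $h$ on $[-a,a]$.
- **Vector contraction** (Maurer, 2016). For $1$-Lipschitz $\ell_i:\mathbb R^K\to\mathbb R$ and any set of tuples $(f_i)$ of vectors in $\mathbb R^K$, we have $\mathbb E\sup_f\sum_i\varepsilon_i\ell_i(f_i)\le\sqrt2\,\mathbb E\sup_f\sum_{i,k}\varepsilon_{ik}f_{ik}$.

**Normalization.** Give the input and output nodes the masses $\mathbf d$. Every network that we construct satisfies $B_l\sqrt{\mu^{l-1}}=\sqrt{\mu^l}$. On input zero it therefore has $Z_l=\sqrt{\mu^l}\,\zeta_l^\top$, where $\zeta_l$ depends only on $\theta$.

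Replace each channel's function $\varphi$ by $\varphi(\cdot+\zeta)-\varphi(\zeta)$, with $\zeta$ the corresponding entry of $\zeta_l$. This subtracts the same matrix $\sqrt{\mathbf d}\,\zeta_L^\top$ from the full and sampled outputs. Next, rescale $X$ and each $W_l$, and compensate by replacing $\varphi$ with $\varphi(a\,\cdot)/a$ for the appropriate $a>0$. If $X$ or some $W_l$ is zero, there is nothing to prove. Otherwise, it suffices to prove the approximation bounds when
$$\|X\|_F\le1,\qquad\|W_l\|\le1,\qquad\varphi\in\mathrm{Lip}_0 .$$
Call such networks *normalized*. Call their activations and weight multiplications *local maps*. Local maps fix zero and are nonexpansive in Frobenius norm.

**Lemma A.1 (coupling).** *Let $J$ be entrywise nonnegative, with $J\sqrt\mu=\sqrt{\mu'}$ and $J^\top\sqrt{\mu'}=\sqrt\mu$. For embeddings $H,H'$ on nodes with masses $\mu,\mu'$, put*
$$\mathcal D_J(H,H')=\|H\|_F^2+\|H'\|_F^2-2\langle JH,H'\rangle .$$
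*Applying the same local map to both embeddings does not increase $\mathcal D_J$.*

**Proof.** The two identities for $J$ give
$$\mathcal D_J(H,H')=\sum_{i,j}J_{ij}\sqrt{\mu'_i\mu_j}\,\Big\|\frac{H_j}{\sqrt{\mu_j}}-\frac{H'_i}{\sqrt{\mu'_i}}\Big\|^2 .$$
A local map acts on all these rescaled rows by one nonexpansive function. ∎

## B. Subgraph Sampling for Any Depth

### B.1 Lemmas

For a sample $(S,w)$, let $R$ be the matrix with rows $\sqrt{w_j}\,e_j^\top$, $j\in S$.

#### B.1.1 One hidden layer

**Lemma B.1.** *Let $B,\bar B$ have norm at most $1$, the same row set, and at most $N$ rows and columns. Give the rows masses $\mu_j\in[1,N]$. Sample rows independently with*
$$p_j\ge\min\big\{1,\ \kappa\max(\|b_j\|^2,\|\bar b_j\|^2,1/N)\big\}.$$
*With probability at least $0.999$ the following hold.*

*(a) For all $x$ and all $\varphi\in\mathrm{Lip}_0$,*
$$\|\bar B^\top\varphi^\mu(Bx)-(R\bar B)^\top\varphi^{w\mu}(RBx)\|\le\delta\|x\|,$$
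*where $w\mu=(w_j\mu_j)_{j\in S}$.*

*(b) If $\|C-RB\|$, $\|\bar C-R\bar B\|$ and $\max_{j\in S}|\mu'_j/(w_j\mu_j)-1|$ are $O(\delta)$, then for all such $x$ and $\varphi$,*
$$\|\bar B^\top\varphi^\mu(Bx)-\bar C^\top\varphi^{\mu'}(Cx)\|\le O(\delta)\|x\| .$$

**Proof.** Let $u_j=(b_j,\bar b_j)$, so that $\|\sum_ju_ju_j^\top\|\le2$. For (a), it suffices to show $T\le\delta$, where
$$T=\sup_{\|x\|,\|y\|\le1,\ \varphi\in\mathrm{Lip}_0}\Big|\sum_j(w_j-1)\langle u_j,y\rangle\,\varphi^{\mu_j}(\langle u_j,x\rangle)\Big| .$$
Rows with $p_j=1$ contribute nothing, so discard them. For the others, $\hat u_j=\sqrt{w_j}\,u_j$ has norm at most $a=\sqrt{2/\kappa}$. Symmetrization gives
$$\mathbb ET\le2\,\mathbb E\sup\Big|\sum_{j\in S}\varepsilon_j\langle\hat u_j,y\rangle\,\varphi^{w_j\mu_j}(\langle\hat u_j,x\rangle)\Big| .\tag{4}$$

Condition on $S$, and put $\omega^2=\|\sum_{j\in S}\hat u_j\hat u_j^\top\|$. Taking $\varphi$ to be the identity shows that $\omega^2\le2+T$. Define the seminorms
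$$|x|_S=\max_{j\in S}|\langle\hat u_j,x\rangle|,\qquad|\varphi|_S=\max_{j\in S}\sup_{|z|\le a}|\varphi^{w_j\mu_j}(z)| .$$
The coefficient vector in (4) is an entrywise product of two vectors, each of Euclidean norm at most $\omega$. Two coefficient vectors are therefore at distance at most
$$\omega\big(|y-y'|_S+|x-x'|_S+|\varphi-\varphi'|_S\big).$$

Each factor is covered by one ball of radius $a$. For $h\le a$, dual Sudakov and the volume bound give
$$\log\mathsf N(\mathbb B,|\cdot|_S,h)\le\min\{c(a/h)^2\log N,\ 2N\log(3a/h)\}.$$
The numbers $\sqrt{w_j\mu_j}$ lie in $[1,N]$, hence in $O(\log N)$ intervals $[2^i,2^{i+1})$. For one such interval, it suffices to determine $\varphi$ within $h2^{-i-1}$ on $[-a2^{-i},a2^{-i}]$. Intersecting the resulting partitions gives
$$\log\mathsf N(\mathrm{Lip}_0,|\cdot|_S,h)\le c(a/h)\log N.$$

Split Dudley's integral at $h=a/\sqrt N$, using the volume bound below that point and dual Sudakov above it. The conditional expectation in (4) is then at most $c\,\omega a\log^{3/2}N$. By Jensen's inequality,
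$$\mathbb ET\le ca\log^{3/2}N\,\sqrt{2+\mathbb ET}.$$
Thus $\mathbb ET\le\delta/1000$ when $c_0$ is large, and Markov's inequality proves (a).

For (b), the bound $T\le\delta$ gives $\|RB\|,\|R\bar B\|\le2$. For $s,s'>0$ and $\varphi\in\mathrm{Lip}_0$,
$$|s\varphi(z/s)-s'\varphi(z/s')|\le2|z|\,|s-s'|/s .$$
Replace the two matrices and the masses one at a time. Each replacement costs $O(\delta)\|x\|$. ∎

#### B.1.2 The sampling step

**Lemma B.2.** *Use the notation of Section 3.2, with $M$ of size at most $N\times N$. Then $\|b_j\|^2\le q_j(M)$ and $\sum_jq_j(M)\le2\Delta(M)$. Suppose that $p_j\ge\min\{1,\kappa q_j(M)\}$. Let $M'$ be given by (3), with row sums $\mu'$, and put $C=\mathcal N(M')$ and $\Gamma'=I-C^\top C$. With probability at least $0.999$:*

*(a) $|\rho_v-1|\le\delta$ for all $v$, $\ (1+\delta)^{-1}\le\mu'_j/(w_j\mu_j)\le(1-\delta)^{-1}$ for $j\in S$, and $\|C-RB\|\le2\delta$;*

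*(b) $(1+3\delta)^{-1}\Gamma\preceq\Gamma'\preceq(1+3\delta)\Gamma$.*

**Proof.** We have
$$\|b_j\|^2=\sum_v\frac{M_{jv}}{\mu_j}\cdot\frac{M_{jv}}{\nu_v}\le\alpha_j,\qquad 0\preceq\Gamma_j\preceq\alpha_jI.$$
The matrix $G\Gamma^+$ is positive semidefinite, so $\beta_j\ge0$. Moreover,
$$\sum_j\beta_j=\mathrm{tr}(G\Gamma\Gamma^+)\le\mathrm{tr}\,G=\sum_j\|b_j\|^2\le\Delta(M).$$
This proves the first two claims.

Put $\hat\Gamma_j=(\Gamma^+)^{1/2}\Gamma_j(\Gamma^+)^{1/2}$. Since $\Gamma^+\preceq I+G\Gamma^+$,
$$\|\hat\Gamma_j\|=\|\Gamma_j^{1/2}\Gamma^+\Gamma_j^{1/2}\|\le\|\Gamma_j\|+\mathrm{tr}(\Gamma_jG\Gamma^+)\le q_j(M).$$
Also $\sum_j\hat\Gamma_j\preceq I$. Matrix Bernstein therefore applies to $(w_j-1)\hat\Gamma_j$ with $b=1/\kappa$. It applies in the same way to $(w_j-1)\,\mathrm{diag}_v(M_{jv}/\nu_v)$, because these diagonal matrices have norm $\alpha_j$ and sum to $I$. Each $\Gamma_j$ vanishes on $\ker\Gamma$. Hence, with probability at least $0.999$,
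$$\max_v|\rho_v-1|\le\delta,\qquad(1-\delta)\Gamma\preceq\sum_jw_j\Gamma_j\preceq(1+\delta)\Gamma .$$

The bound on $\mu'_j$ follows from (3). The bound on $C-RB$ follows from $\|C\|=1$ and
$$RB=\mathrm{diag}\Big(\sqrt{\mu'_j/(w_j\mu_j)}\Big)\,C\,\mathrm{diag}(\rho).$$

Finally, $M'$ has the same column sums as $M$, so (2) gives
$$x^\top\Gamma'x=\sum_{j\in S}w_j\min_a\sum_v\frac{M_{jv}}{\rho_v}(\xi_v-a)^2 .$$
This lies between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$ times $\sum_jw_j\,x^\top\Gamma_jx$. Since $(1+\delta)/(1-\delta)\le1+3\delta$, part (b) follows. ∎

#### B.1.3 Removing the dependence on depth

The next lemma is deterministic. It shows that accuracy for one hidden layer, together with spectral approximation, implies accuracy at every depth.

**Lemma B.3.** *Let $B=\mathcal N(M)$ and $C=\mathcal N(M')$, where $M,M'$ have row sums $\mu,\mu'$ and the same column sums. Put $\Gamma=I-B^\top B$ and $\Gamma'=I-C^\top C$. Suppose that for some $0<\eta\le1$:*

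*(i) $\|B^\top\varphi^\mu(Bx)-C^\top\varphi^{\mu'}(Cx)\|\le\eta\|x\|$ for all $x$ and all $\varphi\in\mathrm{Lip}_0$;*

*(ii) $(1+\eta)^{-1}\Gamma\preceq\Gamma'\preceq(1+\eta)\Gamma$.*

*Run a normalized network of depth $2n$ on the same input with the aggregations $B,B^\top,\dots,B,B^\top$ and with $C,C^\top,\dots,C,C^\top$. The outputs differ by at most $\min\{n\eta,\,3\eta^{1/3}\}$ in Frobenius norm.*

**Proof.** Group the layers into rounds $k=0,\dots,n-1$ of the form
$$H_k\ \longrightarrow\ BH_k\ \xrightarrow{\text{local maps}}\ Y_k\ \longrightarrow\ B^\top Y_k\ \xrightarrow{\text{local map}}\ H_{k+1}.$$
Here $H_0=X$, and the last local map of the last round is the identity. Primes denote the network that uses $C$. The energies lost in the two aggregations are
$$e_k=\|H_k\|_F^2-\|BH_k\|_F^2=\langle H_k,\Gamma H_k\rangle,\qquad f_k=\|Y_k\|_F^2-\|B^\top Y_k\|_F^2 .$$
Local maps do not increase norms, so telescoping gives
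$$\sum_k(e_k+f_k)\le1,\qquad\sum_k(e'_k+f'_k)\le1.\tag{5}$$

*Early rounds.* Apply (i) to each column. Since every operation is nonexpansive, induction gives
$$\|H_k-H'_k\|_F\le k\eta .\tag{6}$$
This proves the bound $n\eta$.

*Late rounds.* Let $G=B^\top B$. Lemma A.1 applies to $J=G$ on the common column set, and to $J=CB^\top$ between the two row sets. We measure the discrepancy alternately by $\mathcal D_G$ and $\mathcal D_{CB^\top}$. Local maps increase neither, so only the aggregations need to be checked.

For the first aggregation of a round, dropping the index $k$,
$$\mathcal D_{CB^\top}(BH,CH')-\mathcal D_G(H,H')=-e-e'+2\langle GH,\Gamma'H'\rangle .$$
By (ii) and $G\Gamma G\preceq\Gamma$,
$$2\langle GH,\Gamma'H'\rangle\le\langle GH,\Gamma'GH\rangle+e'\le(1+\eta)e+e'.$$
So this step increases the discrepancy by at most $\eta e$.

For the second aggregation, write $Z=B^\top Y$ and $Z'=C^\top Y'$. Then
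$$\mathcal D_G(Z,Z')-\mathcal D_{CB^\top}(Y,Y')=-f-f'+2\langle Z,\Gamma Z'\rangle .$$
We have $\langle Z,\Gamma Z\rangle=\langle Y,BB^\top(I-BB^\top)Y\rangle\le f$, and likewise $\langle Z',\Gamma'Z'\rangle\le f'$. By (ii), $2\langle Z,\Gamma Z'\rangle\le f+(1+\eta)f'$. So this step increases the discrepancy by at most $\eta f'$.

In the last round, the outputs satisfy $\|Z-Z'\|_F^2=\mathcal D_{CB^\top}(Y,Y')-f-f'$. Summing the increases and using (5), we obtain for every $k<n$
$$\|H_n-H'_n\|_F^2\le\mathcal D_G(H_k,H'_k)+2\eta .\tag{7}$$

*Switching between the two estimates.* Let $k_0=\lceil\eta^{-2/3}\rceil$. If $n\le k_0$, then (6) gives error at most $2\eta^{1/3}$. Otherwise, (5) provides $k<k_0$ with $e_k+e'_k\le2/k_0$. For that $k$, (6) and (ii) give
$$\mathcal D_G(H_k,H'_k)=\|H_k-H'_k\|_F^2+2\langle H_k,\Gamma H'_k\rangle\le(k\eta)^2+e_k+2e'_k\le5\eta^{2/3}.$$
By (7), the squared error is at most $7\eta^{2/3}$. ∎

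### B.2 Proof of Theorem 3.1

*The two samples.* Apply Lemma B.2 to the first sample with $M=\tilde A$, and Lemma B.1 with $B=\bar B=A$. The hypotheses hold because $q_j(\tilde A)\ge1/N$. The pair $(A,C)$ then satisfies Lemma B.3 with $\eta=O(\delta)$.

Condition on these events. The row sums of $M_1^\top$ are $\mathbf d$, and Lemma B.2(a) gives
$$\Delta(M_1^\top)=\sum_v\max_{j\in S_1}\frac{(M_1)_{jv}}{\mu^{(1)}_j}\le\frac{1+\delta}{1-\delta}\sum_v\max_j\frac{\tilde A_{jv}}{d_j}\le2\Delta .$$
For the second sample, apply Lemma B.2 to both $M_1^\top$ and $\tilde A$. Apply Lemma B.1 to $(B,\bar B)=(C^\top,C^\top)$ and to $(C^\top,A)$. The pair $(C^\top,A^*)$ then satisfies Lemma B.3 with $\eta=O(\delta)$.

The expected sample sizes are at most $2\kappa\Delta$ and $6\kappa\Delta$. By Markov's inequality, each size is at most $1000$ times its bound with probability $0.999$. In total we have used eight events, each failing with probability at most $0.001$.

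*The output matrices.* By (3), $O_1=C^\top$. For the second sample, put $\bar\rho_u=\sum_v\tilde A_{uv}w^{(2)}_v/d_u$. Then
$$O_2=\mathrm{diag}(\bar\rho)^{-1}(RA)^\top\,\mathrm{diag}\Big(\sqrt{w^{(2)}_vd_v/\mu^{(2)}_v}\Big).\tag{8}$$
By Lemma B.2(a), both diagonal factors are within $O(\delta)$ of the identity, and $\|RA\|\le1+2\delta$. Thus $\|O_2^\top-RA\|=O(\delta)$. Also $O_i\sqrt{\mu^{(i)}}=\sqrt{\mathbf d}$, so we may assume that the network is normalized.

We now replace blocks of layers. In each replacement, the input to the block has norm at most $1$ and all later operations are nonexpansive. The errors therefore add.

*Even $L$.* By Lemma B.3, replace all $L$ aggregations by $C,C^\top,\dots,C,C^\top$. Layers $2,\dots,L-1$ now read $C^\top,C,\dots,C^\top,C$. By Lemma B.3 again, replace them by $A^*,A^{*\top},\dots,A^*,A^{*\top}$. The result is $F^*$.

*Odd $L$.* Make the same two replacements in the first $L-1$ layers. The last two aggregations are then $C^\top$ and $A$. Replace them by $A^*$ and $O_2$. By Lemma B.1(b), this costs $O(\delta)$. The result is $F^*$.

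In both cases the total error is at most $c\min\{L\delta,\delta^{1/3}\}$. ∎

### B.3 Proof of Theorem 3.2

Work on the events of Section B.2. Since $\|X\|_F=\sqrt N$, every $\theta\in\Theta$ satisfies
$$|\mathcal R(F_A)-\mathcal R(F^*)|\le\|F_A-F^*\|_F/\sqrt N\le\epsilon/3 .\tag{9}$$

Every sampled output has the form $O_iY$ with $\|Y\|_F\le2\Lambda\sqrt N$. Indeed, $Y$ differs by at most $\Lambda\sqrt N$ from its value $\sqrt{\mu^{(i)}}\,\zeta_L^\top$ at input zero. That value has norm $\|F_A(0;\theta)\|_F$, because sampling preserves the total mass. By (8) and its analogue for $O_1$,
$$\|O_i\|_F^2\le c\sum_{u,v}\frac{w^{(i)}_v\tilde A_{uv}}{d_ud_v}\le c\sum_u\max_{v:\,\tilde A_{uv}=1}\frac1{d_v}=c\Delta .$$

Put $n=|\Omega|$. Symmetrization, vector contraction and Cauchy–Schwarz give
$$\mathbb E\sup_{\theta\in\Theta}\big(\mathcal R(F^*)-\mathcal R_\Omega(F^*)\big)\le\frac cn\sum_{i=1}^2\Lambda\sqrt N\,\sqrt{\frac{nK\|O_i\|_F^2}N}\le c\Lambda\sqrt{\frac{K\Delta}n}\le\frac\epsilon3 .$$
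For a fixed comparator $\theta$, the empirical risk is unbiased. Hence
$$\mathbb E\,\mathcal R(F^*(X;\hat\theta))\le\mathcal R(F^*(X;\theta))+\epsilon_{\rm opt}+\epsilon/3.$$
Apply (9) to both sides and take the infimum over $\theta$. ∎

## C. Proof of Theorem 3.3

Let $\delta$ be a small constant multiple of $\epsilon^3/\log(N/\epsilon)$. Let $t$ be the least even integer with $2^{-t}\le\delta/N^2$. Then $\delta t$ is at most a small constant times $\epsilon^3$. Put
$$A_r=A\Pi,\qquad Q=A^t,\qquad\Gamma=I-Q^2,\qquad D=\mathrm{diag}(\mathbf d).$$

**Step 1: sampling.** The matrix $M=D^{1/2}QD^{1/2}$ is nonnegative and symmetric, with row sums $\mathbf d$ and $\mathcal N(M)=Q$. We claim that $\Delta(M)\le2r+1$.

We have $\Delta(M)=\sum_j\max_vP_{vj}$, where $P=D^{-1/2}QD^{1/2}$ is row-stochastic. The matrix $P'=D^{-1/2}Q\Pi D^{1/2}$ has rank at most $r$. Its entries are within $\sqrt N2^{-t}\le1/N$ of those of $P$, so its rows have $\ell_1$ norm at most $2$. Among its rows choose a basis of maximal volume, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Therefore $\sum_j\max_v|P'_{vj}|\le2r$, which proves the claim.

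Run $\mathrm{Sample}$ on $M$ with the scores $q_j(M)+\Pi_{jj}+1/N$, whose sum is $O(r)$. Let $\mu'$ be the row sums of the output $M'$, and let $J=\mathcal N(M')$. Apply Lemma B.2, Lemma B.1 with $B=\bar B=\Pi$, and Markov's inequality. With probability at least $0.99$, we get $|S|=O(\kappa r)$, which is the stated size, and
$$\|J-RQ\|\le2\delta,\qquad-3\delta\Gamma\preceq J^\top J-Q^2\preceq3\delta\Gamma,\qquad\|(R\Pi)^\top R\Pi-\Pi\|\le\delta.\tag{10}$$

**Step 2: the matrix $U$.** Let $\Pi_0$ project onto the eigenspaces of $Q$ with eigenvalue at least $1/2$, and let $\Pi_1=\Pi-\Pi_0$. View $G_0=\Pi_0J^\top J\Pi_0$ as an operator on the range of $\Pi_0$. The square root is operator monotone, and $|\sqrt{x^2+y}-x|\le2|y|$ for $x\ge1/2$. So (10) gives, on that range,
$$-6\delta\Gamma\preceq G_0^{1/2}-Q\preceq6\delta\Gamma .\tag{11}$$

Set $U_0=JG_0^{-1/2}\Pi_0$. Then $U_0^\top U_0=\Pi_0$, and (10)–(11) give $\|U_0-R\Pi_0\|=O(\delta)$. By (10) again, $\|U_0^\top R\Pi_1\|=O(\delta)$. The matrix $(I-U_0U_0^\top)R\Pi_1$ is therefore within $O(\delta)$ of $R\Pi_1$, and its Gram matrix is within $O(\delta)$ of $\Pi_1$. Let $U_1$ be its polar factor, and set $U=U_0+U_1$. Then
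$$U^\top U=\Pi,\qquad\|U-R\Pi\|=O(\delta).$$

Since $J^\top J\sqrt{\mathbf d}=\sqrt{\mathbf d}$, we have $U\sqrt{\mathbf d}=\sqrt{\mu'}$. Hence $A^\circ\sqrt{\mu'}=\sqrt{\mu'}$ and $U^\top\sqrt{\mu'}=\sqrt{\mathbf d}$, and we may assume that the network is normalized. Finally, put $\Xi=J-UQ$. Since $\|R\|\le\sqrt N$,
$$\|\Xi\|\le\|J-RQ\|+\|R\Pi-U\|+\|RQ(I-\Pi)\|=O(\delta).$$

**Step 3: an energy bound for $\Xi$.** Define
$$\mathcal E(H)=\|H\|_F^2-\|A_rH\|_F^2,$$
$$\mathcal E'(H')=\|H'\|_F^2-\|A^\circ H'\|_F^2=\|(I-UU^\top)H'\|_F^2+\mathcal E(U^\top H').$$
We claim that
$$|\langle\Xi H,H'\rangle|\le c\,\delta t\sqrt{\mathcal E(H)\,\mathcal E'(H')}.\tag{12}$$

Write $H=H_0+H_1$ with $H_0=\Pi_0H$, and $H'=U_0Y+H'_1$ with $Y=U_0^\top H'$. We have $\Gamma\preceq t(I-A_r^2)$ and $I-\Pi_0\preceq2\Gamma$. It follows that
$$\|\Gamma^{1/2}H_0\|_F^2,\ \|H_1\|_F^2\le2t\,\mathcal E(H),\qquad\|\Gamma^{1/2}Y\|_F^2,\ \|H'_1\|_F^2\le2t\,\mathcal E'(H').$$
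The inner product in (12) splits into three terms.

1. By (11), $|\langle\Xi H_0,H'\rangle|=|\langle(G_0^{1/2}-Q)H_0,Y\rangle|\le6\delta\|\Gamma^{1/2}H_0\|_F\|\Gamma^{1/2}Y\|_F$.
2. By Step 2, $|\langle\Xi H_1,H'_1\rangle|\le c\delta\|H_1\|_F\|H'_1\|_F$.
3. Since $U_0^\top UQH_1=0$, equation (10) gives
$$|\langle\Xi H_1,U_0Y\rangle|=|\langle H_1,(J^\top J-Q^2)G_0^{-1/2}Y\rangle|\le3\delta\|H_1\|_F\|\Gamma^{1/2}G_0^{-1/2}Y\|_F .$$
On the range of $\Pi_0$, the operator $\Gamma$ is within a factor $2$ of $I-G_0$, which commutes with $G_0^{-1/2}$. Also $\|G_0^{-1/2}\|\le3$. So the last factor is at most $c\|\Gamma^{1/2}Y\|_F$.

Adding the three terms proves (12).

**Step 4: comparing $A_r$ with $A^\circ$.** Write $\mathcal E=\mathcal E(H)$ and $\mathcal E'=\mathcal E'(H')$. One aggregation changes the discrepancy of Lemma A.1 by
$$\mathcal D_J(A_rH,A^\circ H')-\mathcal D_J(H,H')=-\mathcal E-\mathcal E'+2\big[\langle JH,H'\rangle-\langle JA_rH,A^\circ H'\rangle\big].$$
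Substitute $J=UQ+\Xi$ in the bracket. The part $UQ$ contributes $\langle QH,(I-A_r^2)U^\top H'\rangle\le\sqrt{\mathcal E\mathcal E'}$. Aggregation increases neither energy, so by (12) the part $\Xi$ contributes at most $c\delta t\sqrt{\mathcal E\mathcal E'}$. The change is therefore at most $c\delta t(\mathcal E+\mathcal E')$. The energies telescope as in (5), so $\mathcal D_J$ rises by at most $c\delta t$ over any sequence of layers.

Let $Z_l$ be the pre-activations of $F_{A_r}(X;\theta)$. Write those of $F_{A^\circ}(UX;\theta)$ as $UY_l$, with $\Pi Y_l=Y_l$. Then $Z_1=Y_1$, and
$$Z_{l+1}=A\,\Pi\,\Phi_l^{\mathbf d}(\Pi Z_l)W_{l+1},\qquad Y_{l+1}=A\,U^\top\Phi_l^{\mu'}(UY_l)W_{l+1}.$$
Lemma B.1(b), with $C=\bar C=U$, gives $\|Z_l-Y_l\|_F\le cl\delta$. Furthermore,
$$\mathcal D_J(Z_l,UY_l)=\|Z_l-Y_l\|_F^2+2\langle Z_l,(I-Q)Y_l\rangle+O(\delta).\tag{13}$$
Since $0\preceq I-Q\preceq\Gamma\preceq I$, the middle term lies between $-\frac12\|Z_l-Y_l\|_F^2$ and $t(\mathcal E(Z_l)+\mathcal E(Y_l))$.

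The energy of a pre-activation is at most the energy lost in the aggregation that produced it. Thus $\sum_l(\mathcal E(Z_l)+\mathcal E(Y_l))\le2$. Put $l_0=\lceil(t/\delta^2)^{1/3}\rceil$. If $L>l_0$, choose $l\le l_0$ with $\mathcal E(Z_l)+\mathcal E(Y_l)\le2/l_0$. Using (13) at layers $l$ and $L$ gives
$$\|Z_L-Y_L\|_F^2\le c\big((l_0\delta)^2+t/l_0+\delta t\big)\le c(\delta t)^{2/3}\le\epsilon^2 .$$
If $L\le l_0$, the same bound follows from $\|Z_L-Y_L\|_F\le cL\delta$. Note that $Y_L=U^\top F_{A^\circ}(UX;\theta)$.

**Step 5: comparing $A$ with $A_r$.** Let $\gamma=\tau^2/(1-\tau^2)$, so that $(1+\gamma)\tau^2=\gamma$. For any $H,H'$,
$$\begin{aligned}\|AH-A_rH'\|_F^2+\gamma\|AH\|_F^2&=\|A_r(H-H')\|_F^2+\gamma\|A_rH\|_F^2+(1+\gamma)\|A(I-\Pi)H\|_F^2\\&\le\|H-H'\|_F^2+\gamma\|H\|_F^2 .\end{aligned}$$
Local maps do not increase the last expression either, and it starts at a value of at most $\gamma$. Hence $\|F_A-F_{A_r}\|_F\le\sqrt\gamma$. Adding the bound of Step 4 completes the proof. ∎

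## D. Proof of Theorem 4.1

**(a)** Take $X=\mathbf 1$, all $W_l=1$, and ReLU activations. The full output is $\mathbf 1$. At least $N-ds$ nodes have no sampled neighbor and output zero. Relative error $\epsilon$ therefore forces $N-ds\le\epsilon^2N$.

**(b)** Take two cliques $\mathcal K_1,\mathcal K_2$ of size $k(L-1)$ and two cliques $\mathcal Y_1,\mathcal Y_2$ of size $k$. Join $\mathcal Y_1$ completely to the first halves of $\mathcal K_1$ and $\mathcal K_2$. Join $\mathcal Y_2$ completely to their second halves. Counting self-loops, every degree is $kL=N/2$, so $\Delta=2$.

Let $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$ and $z=\mathbf 1_{\mathcal K_1}-\mathbf 1_{\mathcal K_2}$. Then
$$A\mathbf 1_{\mathcal Y}=\tfrac1L\mathbf 1,\qquad Az=\big(1-\tfrac1L\big)z .$$
Take $X=\mathbf 1_{\mathcal K_1}=\frac12(\mathbf 1-\mathbf 1_{\mathcal Y}+z)$, all $W_l=1$, and ReLU activations. The full output is $A^LX$. On $\mathcal K_2$ it equals
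$$\tfrac12\Big(1-\tfrac1L-\big(1-\tfrac1L\big)^L\Big)\ge\tfrac12\big(\tfrac23-e^{-1}\big)>\tfrac17 .$$

The sample meets $\mathcal Y$ with probability at most $2ks/N=s/L$. If it misses $\mathcal Y$, no nonzero message reaches $\mathcal K_2$, whatever the edge weights are. The error is then at least $\sqrt{|\mathcal K_2|}/7=\|X\|_F/7$.

**(c)** Let $P$ project onto the given subspace. The matrix $PA$ has rank at most $s$, so the Eckart–Young theorem gives $\|(I-P)A\|\ge|\lambda_{s+1}|$. Take $X$ to be a unit vector attaining this norm, with $L=1$ and $W_1=1$. ∎
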